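# Optimizing Threshold Parameters by Reshuffling One Trace: When a Regenerative System Keeps the Canonical Rate

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Perturbation analysis can optimize a queue from $n$ observed customers, with error of order $n^{-1/2}$, without knowing the input distributions. It fails when sample paths jump, as they do for threshold parameters, and its unbiased repairs use the input densities. We determine when the rate $n^{-1/2}$ can be kept with no such knowledge.

We consider regenerative discrete-event systems driven by deterministic timers and by i.i.d. inputs of unknown law. We assume bounded hazard rates, an exponential bound on the return to regeneration, and a nondegenerate optimum. Our method averages the simulation over permutations of the observed inputs and minimizes the result. Its error is of order $n^{-1/2}$, unless timers compete against one single random input in a way that makes the expected cost jump at a point that moves with the parameter. Under two differentiability conditions, it is also asymptotically normal and efficient. In the exceptional case its error is of order at most $n^{-1/3}$, and at a smooth interior optimum no method improves on this uniformly over Lipschitz perturbations of the input densities. Both cases occur in the M/M/1 queue.

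**Keywords:** simulation, threshold parameters, perturbation analysis, trace-driven optimization, U-statistics.

## 1. Introduction

L'Ecuyer, Giroux and Glynn [12] compared perturbation analysis (PA), likelihood ratios (LR) and finite differences as tools for optimizing a steady-state queue. They ended with problems on which PA or LR breaks down. The first asks for the service speed that best controls the proportion of customers who wait longer than a given time. More generally, they singled out threshold parameters as a case that neither method covers.

Unbiased gradient estimators for many such problems have since been found [6, 14], but they use the densities or hazard rates of the inputs. This gives up a main attraction of PA, which works on the trace of a real system whose input laws are unknown, and does so at the canonical rate $n^{-1/2}$ [13]. Can that rate be kept, with no knowledge of the laws, when sample paths jump?

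We answer this for regenerative systems with random clocks and deterministic timers, under the assumptions R1–R5 below. These require bounded hazard rates, a quick return to regeneration, and a nondegenerate optimum. The answer depends on how many random inputs take part when two events compete to occur first.

- If there are at least two, the jump does no harm, whatever the change of order does to the rest of the path. Averaging over permutations of the trace restores the canonical rate (Theorems 1 and 3). This includes systems in which PA is biased.
- If there is only one, everything depends on an explicit jump coefficient. When the coefficient is nonzero and its location moves with the parameter, the same method has rate $n^{-1/3}$. At a smooth interior optimum, no method then reaches the canonical rate uniformly over nearby smooth densities (Theorem 2).

In the example of [12], with an interior optimum, optimizing over the trace in its observed order cannot beat $n^{-1/3}$, while reshuffling it gives $n^{-1/2}$. If "waiting time" is replaced by "time in the system", the rate $n^{-1/2}$ becomes unattainable in the sense of Theorem 2.

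Several ingredients come from statistics. Jumps in a sample criterion typically give cube-root rates [11], as in nonparametric age replacement [1]. Averaging over tuples of observations can restore root-$n$ rates. Sherman [17] showed this for rank estimators, and Frees [5] and Schick and Wefelmeyer [16] for densities of sums. These are the closest earlier results. U-statistics of unbounded order appear in [4, 10], and plug-in estimation for a queue at a fixed parameter in [15]. Our lower bound uses the classical bump construction [8]. What we add is the analysis of the unboundedly many, adaptively determined comparisons in a regenerative cycle, and the resulting criterion for the rate. We know of no earlier result of this kind for general discrete-event systems.

Section 2 gives the method and the main theorems. Section 3 deals with gradients and Section 4 with the example. The general proofs are in the appendix.

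## 2. A reshuffling scheme

### 2.1. The model and the algorithm

The parameter $\theta$ lies in a compact box $\Theta\subset\mathbb R^d$ with nonempty interior. Fix an integer $\kappa\ge2$. There are $m$ independent input streams, and stream $j$ is an i.i.d. sequence $\xi_{j,1},\xi_{j,2},\dots$ with unknown law $F_j$. A *clock stream* has values in $(0,\infty)$. A *mark stream*, used for routing or class choices, has values in $\{1,\dots,\kappa\}$.

A regenerative cycle starts with one event at time 0. When an event occurs, the program may read marks, cancel pending events, and schedule new events, called its children. These decisions depend only on the *history*, meaning the order of past events and the marks read. The delay of a child is of one of two kinds:

- a *clock* $\lambda_j(\theta)\xi$, where $\xi$ is the next unread value of clock stream $j$;
- a *timer* $b_k(\theta)$, taken from a finite list.

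Ties are broken in order of scheduling, and the cycle ends when nothing is pending. It produces a cost $c_\theta$ and a length $\ell_\theta$. Each is a sum of amounts charged at events, plus the integral of a rate that is constant between events. The amounts and rates depend on $\theta$ and the history. We want to minimize
$$\alpha(\theta)=E c_\theta/E\ell_\theta .$$

The program is known. The data are $n$ uncensored values $X_{j,1},\dots,X_{j,n}$ of each stream.

**The algorithm.** Permute the data within each stream and run one cycle on them at $\theta$. If a stream runs out, set both outputs to zero. Let $c_n(\theta)$ and $\ell_n(\theta)$ be the averages of the outputs over all $(n!)^m$ choices of permutations. Put $\alpha_n=c_n/\ell_n$, or $\alpha_n=\infty$ if $\ell_n\le0$. Choose $\theta_n$ in the grid $\Theta_n=\Theta\cap n^{-2}\mathbb Z^d$ so that
$$\alpha_n(\theta_n)\le\min_{\Theta_n}\alpha_n+o_P(1/n).\tag{1}$$
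The tolerance in (1) allows one to use $n^3$ random permutations instead of all of them (Section A.3). No density is estimated and no bandwidth is chosen.

### 2.2. Races and barriers

Two uncancelled events that are pending together are in a *race*. The difference of their scheduled times is a signed sum of the delays on the two lines of descent from their last common ancestor.

The race is *single* if this sum contains exactly one clock, say $\lambda_j(\theta)\xi$. Its outcome is then decided by the sign of $\xi-\beta(\theta)$, where $\beta$ is a signed sum of timers divided by $\lambda_j$. We call such a function $\beta$ a *barrier* of stream $j$. For instance, a time-out that starts together with a service is in a single race with that service.

For bookkeeping, let a cancelled event still *ring* at its scheduled time, with no effect. Let $0=t_0\le t_1\le\dots\le t_N$ be the ring times of all events. Let $\mathcal F_l$ record the identities and times of rings $0,\dots,l$ and the marks read by then. Put
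$$Z_l=1+l+t_l,\qquad Z=Z_N .$$
To *pin* the input $u=(j,i)$ at $x$ means to set $\xi_{j,i}=x$ and leave the others random. We write $E^{u,x}$ for the corresponding expectation.

**R1.** The $\lambda_j$ and $b_k$ are positive and continuously differentiable near $\Theta$. Each event reads at most $\kappa$ inputs and has at most $\kappa$ children. No line of descent has more than $\kappa$ consecutive timers, and every race contains a clock. After $l$ events, the amounts and rates, and their Lipschitz constants in $\theta$, are at most $\kappa(l+1)$ in absolute value. Also $E\ell_\theta\ge1/\kappa$.

**R2.** Each clock law has a continuous positive density $f_j$ on $(0,\infty)$, a hazard rate at most $\kappa$, and a finite exponential moment.

**R3.** For all $\theta$ and $l$, with any one input pinned at any value $x$, or with none pinned and $x=0$,
$$E[e^{Z/\kappa}\mid\mathcal F_l]\le e^{\kappa(Z_l+x)}\quad\text{on }\{N\ge l\}.$$

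**R4** (at a point $\theta_0$). For each stream, any two different functions among its barriers and the zero function take different values at $\theta_0$. Each barrier is either constant or has a nonzero gradient at $\theta_0$.

**R5.** There is $\theta^*\in\Theta$ with $\alpha(\theta)-\alpha(\theta^*)\ge|\theta-\theta^*|^2/\kappa$ on $\Theta$, and R4 holds at $\theta^*$.

R3 says that the time needed to regenerate is at most linear in what has happened so far. By R1 there are finitely many barriers, and R4 excludes coincidences among them.

For $h=c$ or $h=\ell$, define the influence functions
$$\psi^h_{j,\theta}(x)=\sum_{i\ge1}\big(E^{(j,i),x}h_\theta-Eh_\theta\big),\qquad \psi_{j,\theta}=\frac{\psi^c_{j,\theta}-\alpha(\theta)\psi^\ell_{j,\theta}}{E\ell_\theta}.\tag{2}$$
They have mean zero under $F_j$. Lemma A3 shows that $\psi_{j,\theta}$ has one-sided limits at each positive barrier. Let $J_\beta(\theta)$ be its jump at $x=\beta(\theta)$. This measures the expected effect of deciding the race the other way.

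**Definition.** A barrier $\beta$ is *active* at $\theta_0$ if it is nonconstant, $\beta(\theta_0)>0$, and $J_\beta(\theta_0)\ne0$.

### 2.3. Rates of convergence

**Theorem 1.** *Assume R1–R5, and that no barrier is active at $\theta^*$.*

*(a) $|\theta_n-\theta^*|=O_P(n^{-1/2})$ and $\alpha(\theta_n)-\alpha(\theta^*)=O_P(n^{-1})$.*

*(b) Suppose also that $\theta^*$ is interior, that $\alpha(\theta^*+v)=\alpha(\theta^*)+\frac12v'Hv+o(|v|^2)$, and that each map $\theta\mapsto\psi_{j,\theta}\in L^2(F_j)$ has a derivative $\dot\psi_j$ at $\theta^*$. Then*
$$\sqrt n\,(\theta_n-\theta^*)\Rightarrow \mathcal N\Big(0,\;H^{-1}\sum_j\operatorname{Cov}(\dot\psi_j)\,H^{-1}\Big),$$
*and $\theta_n$ is asymptotically efficient in the nonparametric model with independent streams.*

**Theorem 2.** *Assume R1–R5, and that a barrier of stream $j$ is active at $\theta^*$.*

*(a) $|\theta_n-\theta^*|=O_P(n^{-1/3})$ and $\alpha(\theta_n)-\alpha(\theta^*)=O_P(n^{-2/3})$.*

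*(b) Suppose also that $\theta^*$ is interior and $\alpha(\theta)-\alpha(\theta^*)\le\kappa|\theta-\theta^*|^2$. Fix an integer $s\ge1$. There are $\eta>0$ and densities $f^{(n)}$, with $f^{(n)}-f_j$ smooth and its derivatives up to order $s$ bounded uniformly in $n$, such that the following holds for large $n$. Every estimator, under at least one of the densities $f_j$ and $f^{(n)}$, has with probability at least $\eta$ an excess cost of at least $\eta n^{-2s/(2s+1)}$ and a distance of at least $\eta n^{-s/(2s+1)}$ from every minimizer.*

Taking $s=1$ shows that the rates in Theorem 2(a) are optimal. The algorithm does not need to know which theorem applies.

The hypothesis of Theorem 1 can often be read off the program. Without timers, every race has at least two clocks, so there are no barriers, whatever the priority, blocking or loss rules are. More generally, suppose all barriers are constant. Then none is active, and Lemma A3 makes $\theta\mapsto\psi_{j,\theta}$ Lipschitz into $L^2(F_j)$. By Rademacher's theorem it is differentiable at almost every $\theta$.

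## 3. Estimating the gradient

### 3.1. Earlier methods

Infinitesimal PA is in general biased when exchanging two events changes the later path [7, 9]. Smoothed PA [6] and generalized LR [14] account for the jumps by using the input laws. Smoothing the order of events, as in [2], introduces a bias. Finite differences with common random numbers need no knowledge of the laws, but with jumps the usual scheme has rate $n^{-2/5}$ [3].

### 3.2. Finite differences on the reshuffled trace

Let $e_1,\dots,e_d$ be the unit vectors and $\varepsilon_n=n^{-3/4}$. Put
$$Y_n=\sum_{i=1}^d\frac{\alpha_n(\theta_0+\varepsilon_ne_i)-\alpha_n(\theta_0-\varepsilon_ne_i)}{2\varepsilon_n}\,e_i .$$

**Theorem 3.** *Assume R1–R4 at an interior point $\theta_0$ where no barrier is active. Suppose $\alpha(\theta_0+v)=\alpha(\theta_0)+v'\nabla\alpha(\theta_0)+O(|v|^2)$. Then $Y_n-\nabla\alpha(\theta_0)=O_P(n^{-1/2})$.*

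## 4. Example: an M/M/1 queue

### 4.1. The two objectives

Customers have interarrival times $A_k$ and service times $\theta S_k$, with $\theta\in[a,b]\subset(0,1)$. Both streams are exponential with mean 1, but the algorithm is not told so. Fix $C_1,C_2>0$. The objective is $C_1/\theta$ plus the proportion of late customers.

In the *waiting problem*, proposed in [12], a customer is late if its wait exceeds $C_2$. In the *sojourn problem*, it is late if its time in the system exceeds $C_2$.

A cycle runs between two arrivals to an empty system, and $\ell_\theta$ counts its customers. Each arrival schedules the next arrival, and each departure schedules the next departure. The first customer also schedules its own departure. Lateness is detected by a timer of length $C_2$, set on arrival and cancelled when service begins or ends, respectively. In the waiting problem the first customer sets no timer.

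### 4.2. Convergence properties

**Proposition 1.** *Suppose the optimum is interior. In the waiting problem Theorem 1(a) applies, and Theorem 1(b) applies for almost every such $C_1$. In the sojourn problem both parts of Theorem 2 apply.*

PROOF. R1 and R2 are immediate. For R3, let $M$ be the number of customers in the cycle. Given $\mathcal F_l$, at most $l+1$ values of each stream have been read. The completed ones sum to $O(t_l)$, and the residual times are exponential, except for a pinned input. The event $M>k$ implies $\sum_{i\le k}(bS_i-A_i)\ge0$. Chernoff's bound therefore gives
$$P(M>k\mid\mathcal F_l)\le e^{C(Z_l+x)}\varrho^k\quad\text{for some }\varrho<1.$$
For small $\epsilon$, we also have $E[e^{\epsilon\sum_{i\le k}(S_i+A_i)}\mid\mathcal F_l]\le e^{C\epsilon(Z_l+x+k)}$. Since $Z\le C\big(M+\sum_{i\le M}(S_i+A_i)\big)$, summing over the values of $M$ with the Cauchy–Schwarz inequality gives R3 for large $\kappa$.

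With $\mu=1/\theta$, the two objectives are $\mu^{-1}e^{-(\mu-1)C_2}+C_1\mu$ and $e^{-(\mu-1)C_2}+C_1\mu$. Both have a positive second derivative in $\mu$. This gives the quadratic bounds, and shows that $C_1\mapsto\theta^*$ is a local diffeomorphism.

We now list the single races. A race between an arrival and a departure has at least two clocks. A timer races against the next arrival and the next timer, which gives the constant barriers $C_2$ and $0$. The race between the timer of customer $k$ and the $i$-th departure has $k-1+i$ clocks. It is single only if $k=i=1$, which does not occur in the waiting problem.

So in the waiting problem all barriers are constant. There $\psi$ does not depend on $C_1$ and is differentiable at almost every $\theta$, which proves the first claim.

In the sojourn problem, the service stream has the barrier $\beta(\theta)=C_2/\theta$. When $S_1$ crosses it, the first customer becomes late. Every other comparison involving a service time also involves an interarrival time, so by R3 the rest of (2) is continuous in $x$. Hence $J_\beta(\theta)=1/E\ell_\theta=1-\theta\neq0$. ∎

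The next result shows that reshuffling is responsible for the gain. Take a trace of $n$ busy cycles at $\theta=b$. For each $\theta$, simulate it in its observed order, and let $\tilde\theta_n$ minimize the resulting objective $\tilde\alpha_n$.

**Proposition 2.** *In the waiting problem with an interior optimum, there is $\eta>0$ with $\liminf_n P(|\tilde\theta_n-\theta^*|>\eta n^{-1/3})>0$.*

PROOF. The $n$ blocks of customers are i.i.d., and each starts empty for every $\theta\le b$. Let $M$ be the size of a block and $Q(\theta)$ its number of late customers, which is nondecreasing in $\theta$.

For $\theta<\theta'$, the nonnegative integer $D=Q(\theta')-Q(\theta)$ has mean at least a constant times $\theta'-\theta$. Customer $k+1$ contributes to $D$ only if $A_k$ falls in an interval of length at most $(\theta'-\theta)\sum_{i\le k}S_i$, determined by earlier inputs. Given the inputs up to $A_k$, the mean of $M^2$ is at most $C(k+\sum_{i\le k}S_i)^2$. Summing over $k\le M$ gives
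$$ED^3\le E[M^2D]\le C(\theta'-\theta).$$

Let $G_n(v)$ be the centered sum over blocks of $Q(\theta^*+vn^{-1/3})-Q(\theta^*)$, divided by $n^{1/3}EM$. By fact F2 of the appendix, $E\sup_{|v|\le\eta}|G_n(v)|\le C\sqrt\eta$. Uniformly in $|v|\le1$,
$$n^{2/3}\big(\tilde\alpha_n(\theta^*+vn^{-1/3})-\tilde\alpha_n(\theta^*)\big)=\tfrac12\alpha''(\theta^*)v^2+G_n(v)+o_P(1).$$
The variance of $G_n(1)$ is bounded above and away from zero, and Lyapunov's condition holds. So the expression at $v=1$ is below $-2$ with probability at least some $p_0>0$, for large $n$. It exceeds $-1$ on all of $|v|\le\eta$ with probability at least $1-C\sqrt\eta-o(1)$. Choose $\eta$ with $C\sqrt\eta<p_0$. ∎

## 5. Conclusion

Under R1–R5, discontinuity of the sample path does not by itself cost the canonical rate. The only obstacle is an active barrier, where the gradient depends on an input density at one point. One algorithm has the optimal rate in both cases, in the senses of Theorems 1(b) and 2(b).

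The results concern the amount of data. The computing effort is polynomial in $n$ for fixed $d$, and we have not tried to reduce it. For $s>1$, we prove only the lower bound in Theorem 2(b). Censored inputs, state-dependent clock speeds and systems without regeneration are not covered. It would be useful to have a recursive version that updates the parameter after each customer, as PA does.

## A. Appendix: proofs of the theorems

R1–R3 are in force, $h$ stands for $c$ or $\ell$, and $C$ denotes constants that do not depend on $n$. A cycle reads at most $\kappa Z$ inputs, and $|h_\theta|\le CZ^2$. R3 implies, for each $p\geq 0$,
$$E[Z^p\mid\mathcal F_l]\le C(Z_l+x)^p.\tag{3}$$

Let $\mathbb G_n$ be the empirical process of $n$ i.i.d. observations. We use two standard facts [18, Example 19.7, Lemma 19.31, Corollary 19.35].

**F1.** If $|\phi_\theta-\phi_{\theta'}|\le\Phi|\theta-\theta'|$ with $\Phi\in L^2$, then $E\sup_{|\theta-\theta_0|\le\delta}|\mathbb G_n(\phi_\theta-\phi_{\theta_0})|\le C\delta$. If $\phi_\theta$ also has an $L^2$ derivative $\dot\phi$ at $\theta_0$, then $\mathbb G_n\big(\sqrt n(\phi_{\theta_0+v/\sqrt n}-\phi_{\theta_0})-v'\dot\phi\big)\to0$ in probability, uniformly for bounded $v$.

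**F2.** If $q_y$ is monotone in the real variable $y$ and $E(q_y-q_{y'})^2\le C|y-y'|$, then $E\sup_{|y-y_0|\le\delta}|\mathbb G_n(q_y-q_{y_0})|\le C\sqrt\delta$.

### A.1. Close races are rare

Fix $\theta$ and pin at most one input, at the value $x$ (with $x=0$ if there is none). Call a clock *free* if its input is not pinned. A race between events $e$ and $e'$, scheduled for times $t_e$ and $t_{e'}$, is *$\eta$-close* if it contains a free clock and
$$|t_e-t_{e'}|\le\eta\,(1+\min(t_e,t_{e'})).$$
Let $\mathcal C_\eta$ be the event that the cycle has such a race.

**Lemma A1.** *For small $\eta$ and each $p\ge0$, $E[Z^p1_{\mathcal C_\eta}]\le C\eta(1+x)^{p+4}$.*

PROOF. Take an $\eta$-close race. Among the events on its two lines whose delay is a free clock, let $v$ be the last to ring. Say it is on the line of $e$. Let $w$ be the last such event on the other line, or the common ancestor if there is none. Then $w$ rings before $v$.

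The delays after $v$ and after $w$ are timers or the pinned clock. By R1, $(t_{e'}-t_w)-(t_e-t_v)$ therefore belongs to a deterministic set $\mathcal D$ of at most $C$ numbers, each of size at most $C(1+x)$. Also $t_e\le t_v+C(1+x)$. If $v$ is ring number $l+1$, it follows that $t_{l+1}$ lies in
$$W_l=\{t\ge0:\ |t-t_k-z|\le C\eta(1+x+t)\text{ for some }k\le l,\ z\in\mathcal D\}.$$
This set is determined by $\mathcal F_l$. For small $\eta$ it is contained in $[0,C(Z_l+x)]$, so its Lebesgue measure is at most $C\eta(Z_l+x)^2$.

Let $B_l\in\mathcal F_{l+1}$ be the event that ring $l+1$ is a free clock and falls in $W_l$. Given $\mathcal F_l$, at most $\kappa(l+1)$ free clocks have yet to ring. All that is known about each of them is that it exceeds its current age. By the hazard bound, each of their ring times has a conditional density at most $C$. Hence $P(B_l\mid\mathcal F_l)\le C\eta(Z_l+x)^3$.

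On $B_l$ we have $Z_{l+1}\le C(Z_l+x)$. Applying (3) at step $l+1$ gives
$$E[Z^p1_{B_l}]\le C\eta\,E[(Z_l+x)^{p+3}1_{N>l}].$$
The sum over $l$ is at most $C\eta E(Z+x)^{p+4}$. Now apply (3) with $l=0$. ∎

**Lemma A2.** *Run two cycles on the same inputs, at $\theta$ and $\theta'$. Either pin no input, or pin the same input at $x$ and $x'$. For a mark, require $x=x'$. For a clock, require $(\theta,x)$ and $(\theta',x')$ to be strictly on the same side of every barrier of its stream. Let $\eta=|\theta-\theta'|+|x-x'|$ be small.*

*Then either the histories agree, with $Z'\le2Z$ and $|h-h'|\le C\eta Z^3$, or both cycles have a $C\eta$-close race. Moreover,*
$$E\big[|h-h'|(Z+Z')^2\big]\le C\eta(1+x)^8.\tag{4}$$

PROOF. As long as the histories agree, the same events are scheduled with the same inputs, and their times differ by at most $C\eta(1+t_e)$. If the histories agree throughout, R1 gives the stated bounds.

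Otherwise, at the first difference, some race has opposite outcomes in the two cycles. It contains a free clock, because the condition on barriers rules out a single race with the pinned input. The bound on times makes it $C\eta$-close in both cycles. Apply Lemma A1 with $p=4$ to each cycle, and use (3), to obtain (4). ∎

In particular, $Ec_\theta$, $E\ell_\theta$ and $\alpha$ are Lipschitz.

### A.2. The influence function

**Lemma A3.** *Assume R4 at $\theta_0$. On a neighborhood $U$ of $\theta_0$ in $\Theta$, the jumps $J_\beta(\theta)$ exist and are Lipschitz. For $x$ off the barriers,*
$$\psi_{j,\theta}(x)=\phi_{j,\theta}(x)+\sum_\beta J_\beta(\theta)\big(1_{x>\beta(\theta)}-1_{x>\beta(\theta_0)}\big),\tag{5}$$
*where the sum is over the barriers of stream $j$ that are positive at $\theta_0$. The function $\phi_{j,\theta}(x)$ and its Lipschitz constant in $\theta$ are at most $C(1+x)^8$ in absolute value. The same holds for $\psi^c$ and $\psi^\ell$, with their own jumps.*

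PROOF. Let $a_u(\theta,x)=E^{u,x}h_\theta-Eh_\theta$ for $u=(j,i)$. The pinned and unpinned cycles at $\theta$ either both read $u$ or coincide. Reading $u$ forces $Z\ge i/\kappa$, so its indicator is at most $(\kappa Z/i)^2$. Thus $|a_u|\le C(1+x)^4/i^2$.

Take two points as in Lemma A2. The four cycles that make up $a_u(\theta,x)-a_u(\theta',x')$ cancel unless $u$ is read at $\theta$ or at $\theta'$. Applying (4) to the pinned pair and to the unpinned pair gives
$$|a_u(\theta,x)-a_u(\theta',x')|\le C\eta(1+x)^8/i^2 .$$
Sum over $i$. Then $\psi^h$ is Lipschitz, with constant $C(1+x)^8$, between nearby points on the same side of all barriers.

Choose a convex $U$ on which the positive barriers stay separated from each other and from zero, and the others stay nonpositive. One-sided limits at the barriers exist. Comparing $(\theta,\beta(\theta)\pm\epsilon)$ with $(\theta',\beta(\theta')\pm\epsilon)$ and letting $\epsilon\downarrow0$ shows that they are Lipschitz in $\theta$.

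Subtract $\sum_\beta J_\beta(\theta)1_{x>\beta(\theta)}$ from $\psi^h$. The result is continuous across the barriers and Lipschitz between them, so it is Lipschitz in $\theta$. Adding back $\sum_\beta J_\beta(\theta)1_{x>\beta(\theta_0)}$ gives $\phi$. The form (5) passes to $\psi$, because $\alpha$ and $1/E\ell_\theta$ are bounded and Lipschitz. ∎

Put
$$L_n(\theta)=\frac1n\sum_{j,k}\psi_{j,\theta}(X_{j,k}),$$
and define $L_n^c$ and $L_n^\ell$ likewise. By (5), F1 and F2, for small $\delta$,
$$E\sup_{|\theta-\theta_0|\le\delta}|L_n(\theta)-L_n(\theta_0)|\le C\,\frac{\delta+\chi\sqrt\delta}{\sqrt n}.\tag{6}$$
Here $\chi=1$ if some barrier is active at $\theta_0$, and $\chi=0$ otherwise. Indeed, a constant barrier contributes nothing to the sum in (5), and a barrier with $J_\beta(\theta_0)=0$ contributes at most $C\delta^{3/2}/\sqrt n$ to (6). For $L_n^c$ and $L_n^\ell$, (6) holds with $\chi=1$.

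### A.3. Two linearizations

Suppose $\tilde c=Ec+L^c+R^c$ and $\tilde\ell=E\ell+L^\ell+R^\ell$, and put $L=(L^c-\alpha L^\ell)/E\ell$. Then
$$\frac{\tilde c}{\tilde\ell}-\alpha-L=\frac{R^c-\alpha R^\ell-L\,(L^\ell+R^\ell)}{\tilde\ell}.\tag{7}$$

**Lemma A4.** *Let $T_n\subset\Theta$ be a deterministic set with at most $n^C$ points, containing $\theta_0$.*

*(a) $\max_{T_n}|\alpha_n-\alpha|=O_P(n^{-1/2}\log^Cn)$.*

*(b) Assume R4 at $\theta_0$ and put $\rho_n=\alpha_n-\alpha-L_n$. For deterministic $\delta\to0$ with $\delta\ge1/n$,*
$$\max_{\theta\in T_n,\ |\theta-\theta_0|\le\delta}|\rho_n(\theta)-\rho_n(\theta_0)|=O_P(\delta^{1/2}n^{-1}\log^Cn).$$

PROOF. *Truncation.* Let $K=\lceil\log^2n\rceil$ and $h^K_\theta=h_\theta1_{Z\le K}$. This depends only on the first $\kappa K$ inputs of each stream. For any fixed permutations, the permuted data are i.i.d. So by R3, replacing $h$ by $h^K$ changes $h_n(\theta)$ in $L^1$, and $Eh_\theta$, by less than any power of $1/n$.

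The same is true of $\psi^h$ in $L^2$. Each term of (2) with $i\le\kappa K$ changes by at most $\|h1_{Z>K}\|_2$, and each other term has norm at most $2\|h1_{Z\ge i/\kappa}\|_2$. A union bound over $T_n$ lets us work with $h^K$.

*Decoupling.* Cut each permuted stream into $\kappa K$ blocks of $r=\lfloor n/(\kappa K)\rfloor$ values. For $u=(j,i)$, let $P_u$ be the empirical law of block $i$ of stream $j$, and let $F_u=F_j$. For fixed permutations the $P_u$ are independent. By symmetry, $h_n^K(\theta)$ is the average over permutations of $(\bigotimes_uP_u)h^K_\theta$.

Order the $m\kappa K$ indices $u$ and telescope twice:
$$\bigotimes_uP_u=\bigotimes_uF_u+\sum_u(P_u-F_u)\bigotimes_{w\ne u}F_w+\sum_{u<v}(P_u-F_u)(P_v-F_v)\bigotimes_{w<u}P_w\bigotimes_{w>u,\,w\ne v}F_w .$$
Applied to $h_\theta^K$ and averaged over permutations, the first two terms give $Eh^K_\theta$ and the linear term $L_n^h(\theta)$ of $h^K$. Since $|h^K|\le CK^2$, Hoeffding's inequality bounds the linear term by $O_P(n^{-1/2}\log^Cn)$ on $T_n$. Call the third term $R_n^h(\theta)$.

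*The remainder.* Let $\{k_\theta:\theta\in T_n\}$ be functions of these inputs, with envelope $\bar k=\max_\theta|k_\theta|$. Consider one pair $u<v$. By Jensen's inequality, we may replace the other coordinates by a single independent draw $\xi'$. Symmetrizing in $u$ and in $v$ bounds the expected maximum of that term by
$$4\,E\max_\theta\Big|r^{-2}\sum_{i,i'\le r}\epsilon_i\epsilon'_{i'}\,k_\theta(X_i,X'_{i'};\xi')\Big|,$$
where $X$ and $X'$ are the two blocks and $\epsilon,\epsilon'$ are independent random signs.

Given the data, two applications of Khintchine's inequality bound the $L^p$ norm of the double sum by $p\,(\sum\bar k^2)^{1/2}$, for $p\ge2$. With $p=2+\log|T_n|$, the display is at most $C\|\bar k\|_2\log n/r$. Summing over pairs, the third term has expected maximum at most $\|\bar k\|_2\,n^{-1}\log^Cn$.

With $k_\theta=h^K_\theta$, this gives $\max_{T_n}|R_n^h|=O_P(n^{-1}\log^Cn)$, and (a) follows.

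For (b), take $k_\theta=h^K_\theta-h^K_{\theta_0}$ with $|\theta-\theta_0|\le\delta$. By Lemma A2, $\bar k\le C\delta K^3$ unless the cycle at $\theta_0$ has a $C\delta$-close race or has $Z>K/2$. That exception has probability at most $C\delta$, by Lemma A1 and R3. So $\|\bar k\|_2\le CK^3\sqrt\delta$, and the increments of $R_n^h$ are $O_P(\delta^{1/2}n^{-1}\log^Cn)$.

Finally use (7). Its numerator is $O_P(n^{-1}\log^Cn)$, and by (6) it has increments $O_P(\delta^{1/2}n^{-1}\log^Cn)$. Its denominator is bounded away from zero with probability tending to one, and has increments $O_P(\delta^{1/2})$. This proves (b). ∎

The same truncation, with Hoeffding's inequality given the data, shows that using $n^3$ random permutations changes $\alpha_n$ by $o_P(1/n)$ uniformly on $\Theta_n$.

Next, let $g=(g_j)$ be bounded with $\int g_j\,dF_j=0$, and put $t=\max_j\|g_j\|_\infty$. Let $\alpha^g$ be the objective under the laws $(1+g_j)\,dF_j$, and write $\langle\psi,g\rangle=\sum_j\int\psi_jg_j\,dF_j$.

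**Lemma A5.** *For small $t$, $\alpha^g$ is continuous and $|\alpha^g-\alpha|\le Ct$. Under R4 at $\theta_0$, for $\theta\in U$,*
$$\alpha^g(\theta)-\alpha^g(\theta_0)=\alpha(\theta)-\alpha(\theta_0)+\langle\psi_\theta-\psi_{\theta_0},g\rangle+O(t^2|\theta-\theta_0|^{1/2}).$$

PROOF. Let $S$ be the set of inputs read at $\theta$ or at $\theta_0$. The value of $S$, and both cycles, are determined by the inputs in $S$. By R3, $|S|$ has an exponential tail, which persists under the new laws when $t$ is small. So for $D=h_\theta$ or $D=h_\theta-h_{\theta_0}$,
$$E^gD=E\Big[D\prod_{u\in S}(1+g(\xi_u))\Big].$$
The product equals $1+\sum_{u\in S}g(\xi_u)+O(t^2|S|^2e^{t|S|})$. The event $u\notin S$, and the value of $D$ on it, do not depend on $\xi_u$. Hence the linear term contributes $\sum_uE[Dg(\xi_u)]$, which is $\langle\psi^h_\theta,g\rangle$ or its increment.

By Cauchy–Schwarz, the remainder is at most $Ct^2(E|D|)^{1/2}$, and likewise $|E^gD|\le C(E|D|)^{1/2}$. For an increment, $E|D|\le C|\theta-\theta_0|$ by (4). By (5), the linear terms have increments $O(t|\theta-\theta_0|)$. Now apply (7). ∎

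### A.4. Completing the proofs

**PROOF OF THEOREMS 1(a) AND 2(a).** Take $\theta_0=\theta^*$ and $T_n=\Theta_n\cup\{\theta^*\}$. By Lemma A4(a) and R5, $|\theta_n-\theta^*|\le n^{-1/5}$ with probability tending to one. On that ball, Lemma A4(b) makes the increments of $\rho_n$ equal to $o_P(1/n)$. Compare $\theta_n$ in (1) with a grid point within $O(n^{-2})$ of $\theta^*$. Since $\alpha$ is Lipschitz, (6) gives
$$\alpha(\theta_n)-\alpha(\theta^*)\le|L_n(\theta_n)-L_n(\theta^*)|+o_P(1/n).\tag{8}$$

Put $r_n=n^{-1/2}$ if $\chi=0$, and $r_n=n^{-1/3}$ if $\chi=1$. On the shell $2^{k-1}r_n<|\theta-\theta^*|\le2^kr_n$, the left side of (8) is at least $4^{k-1}r_n^2/\kappa$. The bound (6) on that shell is at most $C2^kr_n^2$. By Markov's inequality, the shells beyond $k_0$ contain $\theta_n$ with probability at most $C2^{-k_0}+o(1)$. Thus $|\theta_n-\theta^*|=O_P(r_n)$. Using (6) and (8) again bounds the excess cost by $O_P(r_n^2)$. ∎

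**PROOF OF THEOREM 1(b).** With no active barrier, the sum in (5) has $L^2$ norm $O(|\theta-\theta^*|^{3/2})$. Its contribution to $L_n$ on a ball of radius $O(n^{-1/2})$ is $o_P(1/n)$. So $\phi_{j,\theta}$ has derivative $\dot\psi_j$, and F1 applies. Put $\Delta_n=n^{-1/2}\sum_{j,k}\dot\psi_j(X_{j,k})$. Uniformly over bounded $v$ that correspond to grid points,
$$n\big(\alpha_n(\theta^*+v/\sqrt n)-\alpha_n(\theta^*)\big)=\tfrac12v'Hv+v'\Delta_n+o_P(1).$$
By R5, $H$ is positive definite. With part (a), this gives
$$\sqrt n(\theta_n-\theta^*)=-H^{-1}\Delta_n+o_P(1),\tag{9}$$
and the central limit theorem applies.

For efficiency, fix a bounded continuous $g$ with mean zero, and let $\theta^t$ minimize $\alpha^{tg}$. By Lemma A5 and R5, $\theta^t\to\theta^*$ as $t\to0$. With $v=\theta^t-\theta^*$, they also give $|v|^2\le C|t||v|+Ct^2|v|^{1/2}$, so $v=O(|t|)$. Lemma A5 then yields
$$\theta^t=\theta^*-tH^{-1}\langle\dot\psi,g\rangle+o(t).$$
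Thus the minimizer is pathwise differentiable, with influence function $-H^{-1}\sum_j\dot\psi_j$. This function lies in the closure of the tangent space. An estimator that is asymptotically linear in that function, as in (9), is regular and efficient [18, Lemma 25.23]. ∎

**PROOF OF THEOREM 2(b).** Let $\beta$ be active, and put $\gamma=J_\beta(\theta^*)\nabla\beta(\theta^*)\ne0$. Choose a smooth function $B$ supported in $[-1,1]$, with integral zero and equal to 1 on $[-\frac14,\frac14]$. Put $\delta=n^{-1/(2s+1)}$ and
$$f^{(n)}(x)=f_j(x)+\delta^sB\big((x-\beta(\theta^*))/\delta\big).$$
By R2 this is a density for large $n$. It corresponds to a perturbation $g$ with $t=O(\delta^s)$ and $\int g_j^2\,dF_j\le C/n$.

Fix a small $a>0$. For $|\theta-\theta^*|\le a\delta^s$, we have $|\beta(\theta)-\beta(\theta^*)|\le\delta/4$. By (5) and Lemma A5, uniformly on this ball,
$$\alpha^g(\theta)-\alpha^g(\theta^*)=\alpha(\theta)-\alpha(\theta^*)-\delta^s\gamma'(\theta-\theta^*)+o(\delta^{2s}).$$
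At $\theta=\theta^*+a\delta^s\gamma/|\gamma|$, this is at most $-a|\gamma|\delta^{2s}/2$, provided $a$ is small and $n$ is large. On the ball of radius $a\delta^s/4$, it is at least $-a|\gamma|\delta^{2s}/3$.

Let $V$ be the ball of radius $a\delta^s/8$ around $\theta^*$. Under $f^{(n)}$, every point of $V$ has excess cost at least $a|\gamma|\delta^{2s}/6$, and lies at distance at least $a\delta^s/8$ from every minimizer. Under $f_j$, R5 gives bounds of the same orders for every point outside $V$.

The likelihood ratio of the two samples has second moment at most $(1+C/n)^n\le e^C$. For any estimator $\hat\theta$, Cauchy–Schwarz gives
$$P^g(\hat\theta\notin V)\le e^{C/2}P(\hat\theta\notin V)^{1/2}.$$
So either $P(\hat\theta\notin V)\ge e^{-C}/4$ or $P^g(\hat\theta\in V)\ge1/2$. ∎

**PROOF OF THEOREM 3.** Write $\alpha_n=\alpha+L_n+\rho_n$. The finite differences of $\alpha$ give $\nabla\alpha(\theta_0)+O(\varepsilon_n)$. Those of $L_n$ are $O_P(n^{-1/2})$, by (6) with $\chi=0$. Those of $\rho_n$ are $O_P(\varepsilon_n^{-1/2}n^{-1}\log^Cn)=o_P(n^{-1/2})$, by Lemma A4(b). ∎
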